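\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ORD}{\mathrm{ORDERED}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{A Short Proof That Checking Order Takes Two Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of van Doornmalen et al.: a 1-layer transformer with an output MLP can recognize ordered bit strings with two attention heads, but not with one. The lower bound uses a single application of the pigeonhole principle, where the original proof used quantifier elimination and the Ramsey theorem for hypergraphs. The upper bound is an explicit 3-dimensional transformer that makes a single comparison.
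\end{abstract}

\section{Introduction}

\citet{tesfaye2026two} separated one head from two in 1-layer attention-only transformers, and \citet{rajaraman2026head} separated $k-1$ heads from $k$. For transformers with an output MLP, such a hierarchy is due to \citet{hheads}, whose construction has a non-additive input embedding. In the same model, \citet{order} separated one head from two with an additive embedding. Their language is $0^*1^*$, the set of ordered binary strings.

The lower bound of \citet{order} has several stages. The transformer is translated into a first-order formula over the reals, and quantifiers are eliminated. Merging positions into blocks then reduces the problem to a geometric lemma on intersections of halfspaces. That lemma is reduced, through three auxiliary graphs, to the Ramsey theorem for hypergraphs. We prove the same theorem directly, and without using any external result.

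\medskip

In our construction, position $i$ gets the score $x_i+1/i$. A string is ordered exactly when its largest and smallest scores differ by less than $1$, and the two heads approximate these two scores. As in \citet{order}, the heads thereby attend to the first 1 and to the last 0. What the score adds is that constant strings need no separate treatment, so one threshold replaces the case analysis in the MLP.

Our lower bound rests on two observations. First, for $i<j<k$, the alternating sum
\[0^i1^{n-i}\;-\;0^j1^{n-j}\;+\;0^k1^{n-k}\;=\;0^i\,1^{j-i}\,0^{k-j}\,1^{n-k}\]
of three ordered strings is a non-ordered string. Second, if a number $b$ lies between $a$ and $c$, then so does $a-b+c$. We find three ordered strings along which every neuron, after rescaling, is monotone and keeps its sign. The transformer then has to accept their alternating sum as well.

Several ingredients come from earlier work. Writing a head as a ratio of affine functions is taken from \citet{kozachinskiy2026parity}. Clearing the denominator, grouping ordered strings by signs, and strings with four blocks all appear in \citet{order}. Our Lemma~\ref{lem_triple} is a three-term variant of the monotone subsequence theorem of \citet{erdos1935}, which de Bruijn extended to vectors \citep[see][]{kruskal1953}. We prove it by the standard argument for the chromatic number of the shift graphs of \citet{erdos1968}. Monotone subsequences were also used against a single head by \citet{hsu2026}, for the task of finding both the minimum and the maximum of a list. They apply them to attention weights, and their bound is for linear classifiers and bounded precision.

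\medskip

The model is exactly that of \citet{order}. In particular, the lower bound allows arbitrary real parameters and an arbitrary input embedding, possibly non-additive and length-dependent. The embedding in our construction is, like theirs, additive and length-independent; it uses $1/i$ and $i^3$ where they use $i$ and $i^2$.

\section{Preliminaries}

\paragraph{Basic Notation.}
We identify binary strings of length $n$ with vectors in $\{0,1\}^n\subseteq\R^n$. A string $x$ is \emph{ordered} if $x_1\le \dots\le x_n$. We let $\ORD(x)$ be $1$ for ordered strings and $0$ for all others. The function $\relu(z)=\max\{0,z\}$ acts on vectors coordinatewise.

\paragraph{Attention Layers.}
With one layer, only the output at the last position matters, so we define just this output. An $H$-head layer of dimension $d$ has parameters $Q^{(k)},K^{(k)},V^{(k)}\in\R^{d\times d}$ for $k=1,\dots,H$, together with $W_O\in\R^{d\times dH}$, $W_1,W_2\in\R^{d\times d}$ and $b_1,b_2\in\R^d$. Given $\alpha_1,\dots,\alpha_n\in\R^d$, head $k$ computes
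\begin{equation}
\label{eq_head}
L^{(k)}_{in}=\frac{\langle K^{(k)}\alpha_i,\,Q^{(k)}\alpha_n\rangle}{\sqrt d},
\qquad
h^{(k)}_n=\frac{\sum_{i=1}^n \exp\{L^{(k)}_{in}\}\,V^{(k)}\alpha_i}{\sum_{i=1}^n \exp\{L^{(k)}_{in}\}}.
\end{equation}
The output $\beta_n$ of the layer is then given by
\begin{equation}
\label{eq_mlp}
h_n=W_O\begin{pmatrix}h_n^{(1)}\\ \vdots\\ h_n^{(H)}\end{pmatrix},
\qquad
\beta_n=W_2\cdot\relu\bigl(W_1(h_n+\alpha_n)+b_1\bigr)+b_2.
\end{equation}

\paragraph{Transformers.}
Let $\mathcal V\supseteq\{0,1,\bot\}$ be a finite vocabulary. A 1-layer transformer $T$ consists of an attention layer, an input embedding $\mathrm E\colon\mathcal V\times\mathbb N^2\to\R^d$, and a matrix $W\in\R^{|\mathcal V|\times d}$ whose rows are indexed by tokens. On input $x_1\dots x_n$, the layer is run on the vectors $\alpha_i=\mathrm E(x_i,i,n)$. The output $T(x)$ is the token with the largest coordinate in $\mathrm{softmax}(W\beta_n)$, or equivalently in $W\beta_n$; in case of a tie it is $\bot$. The transformer \emph{computes} $\ORD$ if $T(x)=\ORD(x)$ for all non-empty binary strings $x$.

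\section{Main Result}

\begin{theorem}[\citealp{order}]
\label{thm_main}
Some 2-head 1-layer transformer computes $\ORD$, and no 1-head 1-layer transformer does.
\end{theorem}

\begin{proof}
The transformer with two heads is built in Subsection~\ref{subsec_2head}. For the lower bound, we first multiply the computation by the softmax denominator.

\begin{lemma}
\label{lem_form}
Let $T$ be a 1-head 1-layer transformer of dimension $d$. For every $n$ there are affine functions $\ell_0,\dots,\ell_d\colon\R^n\to\R$ and numbers $c_1,\dots,c_d$ such that
\begin{equation}
\label{eq_F}
F(x)=\ell_0(x)+\sum_{t=1}^d c_t\,\relu(\ell_t(x))
\end{equation}
has the following property. For all $x\in\{0,1\}^n$ with $x_n=1$, we have $F(x)>0$ if $T(x)=1$, and $F(x)<0$ if $T(x)=0$.
\end{lemma}

\begin{proof}
On these inputs $\alpha_n$ is constant, so the $i$-th term of each sum in \eqref{eq_head} depends only on $x_i$. Every function of one bit is affine. Hence $h_n=N(x)/D(x)$ on these inputs, where $N$ and $D$ are affine and $D(x)>0$. Let $\ell_1(x),\dots,\ell_d(x)$ be the coordinates of the affine map $W_1N(x)+D(x)(W_1\alpha_n+b_1)$. The arguments of $\relu$ in \eqref{eq_mlp} are then $\ell_t(x)/D(x)$. Thus, in $W\beta_n$, the coordinate of token $1$ minus the coordinate of token $0$ equals
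\[c_0+\sum_{t=1}^d c_t\,\relu\bigl(\ell_t(x)/D(x)\bigr)\]
for some constants $c_0,\dots,c_d$. This difference is positive if $T(x)=1$ and negative if $T(x)=0$. Multiplying it by $D(x)>0$ gives \eqref{eq_F}, with $\ell_0=c_0D$.
\end{proof}

Call a triple $(a,b,c)$ of real numbers \emph{regular} if $a\le b\le c$ or $a\ge b\ge c$, and its entries are all non-negative or all negative. For such a triple, $a-b+c$ lies between $a$ and $c$, since it is the reflection of $b$ in their midpoint. So all four numbers are on the same side of $0$, where $\relu$ is linear, and
\begin{equation}
\label{eq_relu}
\relu(a-b+c)=\relu(a)-\relu(b)+\relu(c).
\end{equation}

\begin{lemma}
\label{lem_triple}
Let $a^0,\dots,a^{n-1}\in\R^r$, where $n>2^{8^r}$. Then there are $i<j<k$ such that the triple $(a^i_t,a^j_t,a^k_t)$ is regular for every coordinate $t=1,\dots,r$.
\end{lemma}

We prove this lemma in Subsection~\ref{subsec_triple}. Suppose now that a 1-head 1-layer transformer of dimension $d$ computes $\ORD$. Fix $n>2^{8^{d+1}}$ and take $\ell_0,\dots,\ell_d$ and $F$ from Lemma~\ref{lem_form}. The strings $u^i=0^i1^{n-i}$, for $i=0,\dots,n-1$, are ordered and end in $1$, so $F(u^i)>0$. Let $i<j<k$ be the indices that Lemma~\ref{lem_triple} gives for the vectors
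\[a^p=\bigl(\ell_1(u^p),\dots,\ell_d(u^p),F(u^p)\bigr)\in\R^{d+1},\qquad p=0,\dots,n-1.\]
The string
\[w=u^i-u^j+u^k=0^i\,1^{j-i}\,0^{k-j}\,1^{n-k}\]
is not ordered and ends in $1$, so $F(w)<0$.

On the other hand, every affine function $g$ satisfies $g(w)=g(u^i)-g(u^j)+g(u^k)$. By \eqref{eq_relu}, so do the functions $g=\relu\circ\ell_t$ for $t=1,\dots,d$. By \eqref{eq_F}, so does $F$. As the triple $(F(u^i),F(u^j),F(u^k))$ is regular too, we get
\[F(w)=F(u^i)-F(u^j)+F(u^k)\ge\min\{F(u^i),F(u^k)\}>0,\]
a contradiction.
\end{proof}

\subsection{Construction with 2 Heads}
\label{subsec_2head}

For $x\in\{0,1\}^n$, let $s_i=x_i+1/i$, and let $M$ and $m$ be the largest and the smallest of $s_1,\dots,s_n$. The heads will compute the weighted averages
\[A=\frac{\sum_{i=1}^n \exp\{n^3s_i\}\,s_i}{\sum_{i=1}^n \exp\{n^3s_i\}},
\qquad
B=\frac{\sum_{i=1}^n \exp\{-n^3s_i\}\,s_i}{\sum_{i=1}^n \exp\{-n^3s_i\}}.\]
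We claim that $A-B<1$ if $x$ is ordered, and $A-B>1$ otherwise.

Let $x$ be ordered. For $i\le j$ we have $s_i-s_j\le 1/i-1/j<1$, and for $i>j$ we have $s_i-s_j<x_i-x_j\le1$. Hence $A-B\le M-m<1$.

Let $x$ be non-ordered. Then $x_i=1$ and $x_{i+1}=0$ for some $i<n$, so
\[M-m\ge s_i-s_{i+1}=1+\frac1{i(i+1)}>1+\frac1{n^2}.\]
The denominator of $A$ is at least $\exp\{n^3M\}$. Since $ze^{-z}\le 1/e<1/2$ for all $z\ge0$, it follows that
\[M-A\le\sum_{j=1}^n (M-s_j)\exp\{-n^3(M-s_j)\}<n\cdot\frac1{2n^3}=\frac1{2n^2}.\]
The same estimate for $-s_1,\dots,-s_n$ gives $B-m<1/(2n^2)$. Hence $A-B>1$, which proves the claim.

It remains to list the parameters. Take $d=3$ and $\mathcal V=\{0,1,\bot\}$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\R^3$. The embedding is
\[\mathrm E(x_i,i,n)=(x_i,\,0,\,0)^\top+(1/i,\,i^3,\,0)^\top,\]
with $\bot$ embedded like $0$. For the heads, set
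\[K^{(1)}=K^{(2)}=\mathbf e_1\mathbf e_1^\top,\qquad
Q^{(1)}=-Q^{(2)}=\sqrt3\,\mathbf e_1\mathbf e_2^\top,\qquad
V^{(1)}=V^{(2)}=\mathbf e_3\mathbf e_1^\top,\qquad
W_O=\begin{pmatrix}I&-I\end{pmatrix}.\]
The attention logits are $\pm n^3s_i$, so $h_n+\alpha_n=(s_n,\,n^3,\,A-B)^\top$. With $W_1=I$, $b_1=0$, $W_2=\mathbf e_1\mathbf e_3^\top$ and $b_2=\mathbf e_2$, we obtain
\[\beta_n=(\relu(A-B),\,1,\,0)^\top.\]
Finally, let $W=I$, with rows indexed by $0,1,\bot$ in this order. The output is $1$ when $A-B<1$ and $0$ when $A-B>1$, so this transformer computes $\ORD$. \qed

\subsection{Proof of Lemma \ref{lem_triple}}
\label{subsec_triple}

For $i<j$, let $\tau(i,j)$ be the list of truth values of the $3r$ inequalities
\[a^i_t\ge0,\qquad a^j_t\ge0,\qquad a^i_t\le a^j_t\qquad\quad(t=1,\dots,r).\]
There are at most $8^r$ such lists, so the sets $S_j=\{\tau(i,j): 0\le i<j\}$ take at most $2^{8^r}<n$ values. Hence $S_j=S_k$ for some $j<k$. Since $\tau(j,k)\in S_k=S_j$, there is $i<j$ with $\tau(i,j)=\tau(j,k)$. For each $t$, agreement on the first two inequalities says that $a^i_t,a^j_t,a^k_t$ are all non-negative or all negative. Agreement on the third says that $a^i_t\le a^j_t\le a^k_t$ or $a^i_t>a^j_t>a^k_t$. \qed

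\begin{remark}
The lower bound looks at a single input length. It therefore shows that a 1-head 1-layer transformer that agrees with $\ORD$ on all strings of length $n\ge2$ has dimension $d\ge\frac13\log_2\log_2n-1$, even if all its parameters are chosen for this $n$.
\end{remark}

\begin{thebibliography}{9}

\bibitem[van Doornmalen et al.(2026)]{order}
J.~van Doornmalen, A.~Kozachinskiy, C.~Mathwieser, T.~Steifer, F.~Urrutia, J.~Verschae, and P.~A.~Wa{\l}\k{e}ga (2026).
Transformer heads looking for order. arXiv:2609.25588.

\bibitem[Erd\H{o}s and Hajnal(1968)]{erdos1968}
P.~Erd\H{o}s and A.~Hajnal (1968).
On chromatic number of infinite graphs. In \emph{Theory of Graphs (Proc.\ Colloq., Tihany, 1966)}, pages 83--98. Academic Press.

\bibitem[Erd\H{o}s and Szekeres(1935)]{erdos1935}
P.~Erd\H{o}s and G.~Szekeres (1935).
A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2:463--470.

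\bibitem[Hsu and Xu(2026)]{hsu2026}
D.~Hsu and M.~Xu (2026).
Attention-based representations for multi-task computation. arXiv:2608.04243.

\bibitem[Kozachinskiy et al.(2026)]{kozachinskiy2026parity}
A.~Kozachinskiy, T.~Steifer, and P.~A.~Wa{\l}\k{e}ga (2026).
Parity, sensitivity, and transformers. arXiv:2602.05896.

\bibitem[Kruskal(1953)]{kruskal1953}
J.~B.~Kruskal (1953).
Monotonic subsequences. \emph{Proceedings of the American Mathematical Society}, 4:264--274.

\bibitem[Rajaraman et al.(2026)]{rajaraman2026head}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye (2026).
The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.

\bibitem[Steifer and Naskr\k{e}cki(2026)]{hheads}
T.~Steifer and B.~Naskr\k{e}cki (2026).
$h+1$ heads express more than $h$ heads. Manuscript, \url{https://github.com/CredibleAI/heads}. Cited as described in arXiv:2609.25588.

\bibitem[Tesfaye et al.(2026)]{tesfaye2026two}
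A.~Tesfaye, Z.~Kujawa, R.~Rajaraman, and R.~Sundaram (2026).
Two (narrow) heads are better than (an arbitrarily wide) one. In \emph{International Conference on Learning Representations}.

\end{thebibliography}

\end{document}
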